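\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\newtheorem{remk}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\large\sc On exact recovery of sparse solutions of tensor complementarity problems with arbitrary tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Deb and Das showed that, for a $Z$-tensor, the minimizers of an $l_p$ regularized model tend to a sparse solution of the tensor complementarity problem as the regularization parameter $t$ tends to zero. We remove the hypothesis on the tensor and the passage to the limit. For every solvable problem of order $m$ and dimension $n$, each minimizer of the model on a large box $[-R,R]^n$ has exactly the support of a sparse solution, and lies within $(tp)^{1/N}$ of it, once $p\le 1/(N\log R)$ and $t\le R^{-N}$. Here $N=m^{O(n)}$, and this order is optimal for $m\ge3$. The box can be dropped when the solution set is bounded. For general problems whose sparse solutions have $s$ nonzero entries, it can always be dropped if and only if $m=2$, $s\le1$ or $(m,s)=(3,2)$. For $Z$-tensors and every $p\in(0,1)$, the minimizer is unique for small $t$, has the exact support and converges at a linear rate.\\

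\noindent{\bf Keywords:} Tensor complementarity problem, sparse solution, $l_p$ regularized minimization, exact support recovery, error bound, $Z$-tensor.

\noindent{\bf AMS subject classifications:} 15A69, 90C33, 90C26, 14P10.
\end{abstract}

\section{Introduction}

Nash equilibria of multilinear games can be computed from tensor complementarity problems, by a reformulation of Huang and Qi \cite{HQ}. An equilibrium that uses few pure strategies corresponds to a solution with few nonzero entries, which is one reason to look for such solutions. For a real tensor $\A$ of order $m\ge2$ and dimension $n$ and a vector $q\in\R^n$, the problem TCP$(q,\A)$ of Song and Qi \cite{SQ} asks for $u\in\R^n$ with
\begin{equation}\label{tcp}
u\ge0,\qquad \A u^{m-1}+q\ge0,\qquad u^T(\A u^{m-1}+q)=0.
\end{equation}
The case $m=2$ is the linear complementarity problem (LCP). A solution is called sparse if no solution has fewer nonzero entries.

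A standard approach replaces the number of nonzero entries by $\|u\|_p^p$ with $0<p<1$. Under linear constraints nothing is lost when $p$ is small; see Fung and Mangasarian \cite{FM} and Peng, Yue and Li \cite{PYL}. Chen and Xiang \cite{CX} proved the same for every LCP. In these problems the feasible set is a finite union of polyhedra, so that only finitely many vertices have to be compared. This structure is absent for $m\ge3$.

For tensors, the known results impose sign or monotonicity conditions. Luo, Qi and Xiu \cite{LQX} obtained sparse solutions for $Z$-tensors from the least element of the feasible set. Xie, Li and Xu \cite{XLX} gave methods for finding the least solution, and Sun, Du, Chen and Wei \cite{SDCW} treated $\mathcal{KS}$-tensors. Shang, Zhang and Xiu \cite{SZX} introduced an $l_p$ regularized model for the LCP, and Deb and Das \cite{DD} carried it over to \eqref{tcp}. The main theorem of \cite{DD} says that, as the regularization parameter $t$ tends to zero, the minimizers accumulate at solutions of least $l_p$ norm, and that the limit is sparse for a $Z$-tensor. It does not say whether the limit is sparse for other tensors, whether the correct support is reached at some $t>0$, or how fast the minimizers converge. We answer these three questions.

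The main tool is an error bound in which the exponent and the range of validity are both controlled. H\"older error bounds with explicit exponents are due to Li, Mordukhovich and Pham \cite{LMP} for polynomial systems and to Pham and Nguyen \cite{PN} for polynomial complementarity problems. We follow the method of \cite{LMP}, which applies the gradient inequality of D'Acunto and Kurdyka \cite{DK} to an auxiliary polynomial. To control the constants we use quantifier elimination, as Basu and Mohammad-Nezhad \cite{BM} do for the \L ojasiewicz inequality. The chains of powers in our examples are a classical device; see \cite[Example 1]{BM}.

Section 2 fixes the notation and states the results that we quote. In Section 3 we first prove exact recovery for arbitrary tensors on a box (Theorem \ref{main}). We then determine when the box can be removed (Theorems \ref{bounded} and \ref{class}) and show by examples that the bounds have the right order. The section ends with the sharper result for $Z$-tensors (Theorem \ref{ztheorem}).

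\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $B_R=[-R,R]^n$. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $\log$ has base $2$. For $u\in\R^n$ put $\supp u=\{i:u_i\ne0\}$, $\|u\|_0=|\supp u|$ and $\|u\|_p^p=\sum_i|u_i|^p$. For $u>0$ the vector $u^{[\alpha]}$ has entries $u_i^\alpha$. Let $T_{m,n}$ be the space of real tensors of order $m$ and dimension $n$. For $\A\in T_{m,n}$ and $q\in\R^n$ let $F(u)=\A u^{m-1}+q$, that is,
\[
F_i(u)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}+q_i .
\]
Every map whose components are forms of degree $m-1$ plus constants arises in this way. Let FEA$(q,\A)=\{u\ge0:F(u)\ge0\}$, and let $S=\mathrm{SOL}(q,\A)$ be the solution set of \eqref{tcp}. The problem has \emph{integer data of size $\tau$}, for an integer $\tau\ge1$, if all entries of $\A$ and $q$ are integers of modulus at most $2^\tau$.

\begin{defn}
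Let $S\ne\emptyset$. The \emph{sparsity} of the problem is $s=\min_{v\in S}\|v\|_0$. A \emph{sparse solution} is a point $v\in S$ with $\|v\|_0=s$. A \emph{minimal $l_p$ solution} is a minimizer of $\|v\|_p^p$ on $S$. A point $v\in S$ is a \emph{minimal element} of $S$ if no other $w\in S$ satisfies $w\le v$.
\end{defn}

\begin{defn}
$\A$ is a \emph{$Z$-tensor} if $a_{i_1\dots i_m}\le0$ whenever the indices are not all equal.
\end{defn}

Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer--Burmeister function, and let $\Phi(u)$ have entries $\phi(u_i,F_i(u))$. An inequality of Tseng \cite{Ts} gives
\begin{equation}\label{tseng}
\tfrac12|\min(a,b)|\le|\phi(a,b)|\le4|\min(a,b)|.
\end{equation}
In particular $S=\Phi^{-1}(0)$. For $p\in(0,1)$ and $t>0$ the model of \cite{DD} is
\begin{equation}\label{model}
\min_{u\in\R^n} f(u)=\tfrac12\|\Phi(u)\|^2+t\|u\|_p^p .
\end{equation}
Throughout, minimizer means global minimizer. One exists because $f$ is continuous and coercive.

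\begin{defn}
The model \eqref{model} is \emph{exact} at $p$ if, for all sufficiently small $t>0$, each of its minimizers has the same support as some sparse solution.
\end{defn}

\begin{theorem}[\cite{LQX}]
If $\A$ is a $Z$-tensor and FEA$(q,\A)\ne\emptyset$, then FEA$(q,\A)$ has a least element $y$, and $y\in S$. In particular $y$ is a sparse solution.
\end{theorem}

\begin{theorem}[\cite{DD}]\label{dd}
Let $S\neq\emptyset$, fix $p\in(0,1)$, and let $u^k$ minimize \eqref{model} for $t=t_k\to0$. Then $(u^k)$ is bounded and its accumulation points are minimal $l_p$ solutions. For a $Z$-tensor, $u^k\to y$.
\end{theorem}

This theorem follows from the inequality $f(u^k)\le t_k\|v\|_p^p$ for $v\in S$. Hence its first part also holds for minimizers on $B_R$, with $S\cap B_R$ in place of $S$.

\begin{theorem}[\cite{DK}]\label{dk}
Let $h$ be a real polynomial of degree at most $\delta$ in $k$ variables, where $\delta\ge2$. Suppose $h(\bar x)=0$ and $\nabla h(\bar x)=0$. Then there is $\kappa>0$ such that $\|\nabla h(x)\|\ge\kappa|h(x)|^{1-1/L_0}$ near $\bar x$, where $L_0=\delta(3\delta-3)^{k-1}$.
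\end{theorem}

\begin{theorem}[{\cite[Theorem 14.16]{BPR}}]\label{qe}
Let $E\subseteq\R^2$ be the projection of a subset of $\R^2\times\R^k$ defined by finitely many polynomial equations and inequalities of degree at most $\delta$, where $\delta\ge2$. Then $E$ is defined by a Boolean combination of sign conditions on finitely many polynomials of degree $\delta^{O(k)}$. If the given coefficients are integers of bit size at most $\sigma$, then the new ones are integers of bit size $\sigma\delta^{O(k)}$. The implied constants are absolute.
\end{theorem}

\section{Main results}

We begin with two lemmas that lead to an error bound on boxes of arbitrary size.

\begin{lemma}\label{sep}
Let $E$ be as in Theorem \ref{qe} and put $E_R=\{r:(R,r)\in E\}$. There is $\sigma\ge1$ such that
\[
\bigl|\log|r|\bigr|\le\delta^{O(k)}(\sigma+\log R)
\]
for every integer $R\ge1$ and every nonzero boundary point $r$ of $E_R$. For integer coefficients, any bound on their bit size can serve as $\sigma$.
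\end{lemma}

\begin{proof}
Write the polynomials given by Theorem \ref{qe} as $Q(R,r)=\sum_jb_j(R)r^j$, and let $\Delta=\delta^{O(k)}$ bound their degrees. A polynomial in one variable is constant or tends to infinity in modulus, so its nonzero values at integers are bounded away from zero. Hence there is $\sigma$ such that
\[
2^{-\sigma\Delta}\le|b_j(R)|\le2^{\sigma\Delta}R^\Delta
\]
whenever $R\ge1$ is an integer and $b_j(R)\ne0$. In the integer case $|b_j(R)|\ge1$. The upper bound then holds with the given bit size $\sigma$ by Theorem \ref{qe}, after enlarging $\Delta=\delta^{O(k)}$.

A boundary point $r$ of $E_R$ is a root of some $Q(R,\cdot)\not\equiv0$, since otherwise all signs would be constant near $r$. If $r\neq0$, Cauchy's root bound for this polynomial and for its reciprocal gives $\max(|r|,1/|r|)\le1+2^{2\sigma\Delta}R^\Delta$.
\end{proof}

\begin{lemma}\label{eb}
There is an absolute integer $c\ge33$ with the following property. Let $\A\in T_{m,n}$, $S\ne\emptyset$ and $D=m^{cn}$. Then there is an integer $\tau=\tau(q,\A)\ge1$ such that the following hold for all integers $R\ge2^\tau$.
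\begin{itemize}
\item[(a)] $B_{2^{\tau D}}$ contains a sparse solution, and it contains $S$ if $S$ is bounded.
\item[(b)] Let $u\in B_R$ and $J\subseteq[n]$ satisfy
\[
\varepsilon:=\|\Phi(u)\|+\max_{i\notin J}|u_i|\le R^{-D},
\]
where an empty maximum is $0$. Then there is $v\in S\cap B_R$ with $\supp v\subseteq J$ and $\|u-v\|\le\varepsilon^{1/D}$.
\item[(c)] $\|\Phi(u)-\Phi(u')\|\le R^D\|u-u'\|_\infty$ for all $u,u'\in B_R$.
\end{itemize}
For integer data, $\tau$ can be taken to be the size of the data.
\end{lemma}

\begin{proof}
We shall apply Lemma \ref{sep} to finitely many sets, each with $k\le21n$ and $\delta\le4m$. For real data, choose $\tau$ larger than the resulting numbers $\sigma$ and such that the entries of $\A$ and $q$ have modulus at most $2^\tau$. For integer data of size $\tau$, the moduli of the coefficients of $F_i$ sum to at most $(n^{m-1}+1)2^\tau$, so all polynomials below have bit size $O(\tau+m\log(2n))$. In both cases the nonzero boundary points satisfy
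\begin{equation}\label{bp}
\bigl|\log|r|\bigr|\le m^{O(n)}(\tau+\log R).
\end{equation}

(a) For $J\subseteq[n]$ consider the closed set $\{\|v\|^2:v\in S,\ \supp v\subseteq J\}$. Apply \eqref{bp} with $R=1$ to its minimum when $J$ is the support of a sparse solution, and to its maximum when $J=[n]$ and $S$ is bounded. This gives (a) for large $c$.

(b) For $K\subseteq[n]$ and $x=(v,a,b,w)\in\R^{4n}$ define
\begin{align*}
h(x)={}&\sum_{i=1}^n\Bigl[(v_i-a_i^2)^2+(R-v_i-b_i^2)^2+(F_i(v)-w_i^2)^2\Bigr]\\
&+\sum_{i\in K}F_i(v)^2+\sum_{i\notin K}v_i^2 .
\end{align*}
This polynomial has degree at most $2m$ in $(R,x)$. For fixed $R$ its sublevel sets are compact: the first two squares bound $v_i$ from below and from above, and then $a,b,w$ are bounded. If $h(x)=0$, then $v\in S\cap B_R$ and $\supp v\subseteq K$.

Put $L=m^{16n}$ and, with the gradient taken in $x$,
\[
E_R=\bigl\{r>0:\ h(x)=r\text{ and }\|\nabla h(x)\|\le r^{1-1/L}\text{ for some }x\bigr\}.
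\]
The set $E_R$ does not accumulate at $0$. Otherwise the corresponding points $x$ would accumulate at a zero of $h$, which is a critical point because $h\ge0$. Theorem \ref{dk} would then give $\kappa\le r^{1/L_0-1/L}$ along a sequence $r\to0$. This is impossible, because $L_0=2m(6m-3)^{4n-1}<(6m)^{4n}\le L$.

Moreover $r\in E_R$ if and only if there are $x$ and $\omega_0,\dots,\omega_{16n}$ with
\begin{gather*}
\omega_0>0,\qquad \omega_{j+1}=\omega_j^m\quad(0\le j<16n),\\
\omega_{16n}=r=h(x),\qquad \omega_0^2\|\nabla h(x)\|^2\le r^2 .
\end{gather*}
This description has $20n+1$ auxiliary variables and degree at most $4m$. If $E_R\ne\emptyset$, its infimum is a positive boundary point, to which \eqref{bp} applies. Since $\tau\le\log R$, for large $c$ we obtain
\begin{equation}\label{gap}
E_R\cap(0,R^{-D}]=\emptyset .
\end{equation}

Now let $u$ and $J$ be as in (b). If $\varepsilon=0$, take $v=u$. Otherwise choose $K=\{i\in J:u_i>F_i(u)\}$. By \eqref{tseng}, all $u_i$ and $F_i(u)$ are at least $-2\varepsilon$. Also $|F_i(u)|\le2\varepsilon$ for $i\in K$ and $|u_i|\le2\varepsilon$ for $i\notin K$. Let $x^0=(u,a,b,w)$, where
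\[
a_i^2=\max(u_i,0),\qquad b_i^2=R-u_i,\qquad w_i^2=\max(F_i(u),0).
\]
Then $h(x^0)\le12n\varepsilon^2\le\varepsilon$. Let $x^1$ minimize the coercive function $h(x)^{1/L}+\|x-x^0\|/L$. Comparison with $x^0$ gives
\[
h(x^1)\le\varepsilon,\qquad\|x^1-x^0\|\le L\varepsilon^{1/L}.
\]
If $h(x^1)>0$, then $h^{1/L}$ is differentiable at $x^1$, and by minimality its gradient there has norm at most $1/L$. This says that $h(x^1)\in E_R$, contrary to \eqref{gap}. So $h(x^1)=0$, and the first block $v$ of $x^1$ lies in $S\cap B_R$ and has support in $J$. Finally $D\ge2L^2$, so $L\le2^L\le\varepsilon^{-1/(2L)}$. Hence $\|u-v\|\le\varepsilon^{1/(2L)}\le\varepsilon^{1/D}$.

(c) We have $|\phi(a,b)-\phi(a',b')|\le2|a-a'|+2|b-b'|$. On $B_R$ we also have $|F_i(u)-F_i(u')|\le mn^{m-1}R^{m-1}\|u-u'\|_\infty$. Since $R\geq2$, the resulting constant $2\sqrt n\,(1+mn^{m-1}R^{m-1})$ is at most $R^D$.
\end{proof}

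From now on $\tau$ and $D$ are as in Lemma \ref{eb}, and
\[
N=D^3=m^{3cn}.
\]
The numerical estimates below use only $R\ge2$ and $D\ge2^{33n}$. The next theorem is our main result. It makes no assumption on the tensor.

\begin{theorem}\label{main}
Let $\A\in T_{m,n}$ and $q\in\R^n$ be such that $S\ne\emptyset$. Let $R\ge2^{\tau N}$ be an integer, and let
\[
0<p\le\frac1{N\log R},\qquad 0<t\le R^{-N}.
\]
Then every minimizer $u$ of $f$ on $B_R$ is nonnegative, and there is a sparse solution $v$ of TCP$(q,\A)$ with
\begin{equation}\label{concl}
\supp u=\supp v,\qquad\|u-v\|\le(tp)^{1/N}.
\end{equation}
Moreover, every minimizer of $\|\cdot\|_p^p$ on $S\cap B_R$ is a sparse solution.
\end{theorem}

\begin{proof}
If $s=0$, then $0$ is the only minimizer in both problems. Let $s\ge1$ and put $\lambda=R^{-D}/2$. Lemma \ref{eb}(b), applied with $J=\{i:|w_i|>\lambda\}$, shows that
\begin{equation}\label{large}
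w\in B_R,\ \|\Phi(w)\|\le\lambda\quad\Longrightarrow\quad |w_i|>\lambda\text{ for at least $s$ indices }i.
\end{equation}
For $z\in[\lambda,R]$ we have $|p\ln z|\le2D/N$, and therefore
\begin{equation}\label{one}
|z^p-1|\le\frac1{4n}.
\end{equation}

\emph{Step 1: all but $s$ entries of $u$ are very small.} Put $\rho=\|\Phi(u)\|$. By Lemma \ref{eb}(a) there is a sparse solution $\bar u\in B_R$. By \eqref{one},
\begin{equation}\label{level}
\tfrac12\rho^2+t\|u\|_p^p\le f(\bar u)\le t\bigl(s+\tfrac14\bigr).
\end{equation}
Hence
\begin{equation}\label{res}
\rho\le\sqrt{3nt}\le t^{1/3}\le R^{-N/3}\le\lambda .
\end{equation}
By \eqref{large} we can choose a set $J$ of exactly $s$ indices with $|u_i|>\lambda$. Put $\eta=\max_{i\notin J}|u_i|$. By \eqref{one} we have $\sum_{i\in J}|u_i|^p\ge s-\frac14$, so \eqref{level} gives $\eta^p\le\frac12$. Thus
\begin{equation}\label{eps}
\eta\le2^{-1/p}\le R^{-N},\qquad\varepsilon:=\rho+\eta\le R^{-N/4}.
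\end{equation}

\emph{Step 2: comparison with a nearby sparse solution.} Lemma \ref{eb}(b) gives $v\in S\cap B_R$ with $\supp v\subseteq J$ and $\|u-v\|\le\varepsilon^{1/D}\le\lambda$. Since $|J|=s$, the solution $v$ is sparse, and \eqref{large} gives $v_i>\lambda$ for all $i\in J$. It follows that $u_i>0$, and so $u_i>\lambda$, for $i\in J$. From $f(u)\le f(v)$ and the mean value theorem we get
\begin{equation}\label{key}
\tfrac12\rho^2+t\eta^p\le t\sum_{i\in J}(v_i^p-u_i^p)\le tp\,\frac n\lambda\,\varepsilon^{1/D}\le tp\,\varepsilon^{1/(2D)}.
\end{equation}
The last step uses $n/\lambda\le R^{3D}$ and $\varepsilon^{1/(2D)}\le R^{-D^2/8}$.

\emph{Step 3: the small entries vanish.} Suppose $\eta>0$. Let $u'$ agree with $u$ on $J$ and vanish elsewhere. By Lemma \ref{eb}(c), $\|\Phi(u')\|\le\rho+R^D\eta$. So $f(u)\le f(u')$ and \eqref{eps} give
\[
t\eta^p\le\tfrac12(\rho+R^D\eta)^2-\tfrac12\rho^2\le R^{2D}\varepsilon\eta\le\eta .
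\]
Thus $t\le\eta^{1-p}\le\eta^{1/2}$, and \eqref{res} gives $\rho\le\eta^{1/6}$. Since $\eta\le2^{-42}$, it follows that $\varepsilon\le2\eta^{1/6}\le\eta^{1/7}$. Now \eqref{key} yields $\eta^p\le\eta^{1/(14D)}$. This is false, because $0<\eta<1$ and $p<1/(14D)$. Hence $\eta=0$, so that $u\ge0$ and $\supp u=J=\supp v$.

\emph{Step 4: the distance.} Now $\varepsilon=\rho$, and \eqref{key} gives $\rho^2\le tp$. Therefore
\[
\|u-v\|\le\rho^{1/D}\le(tp)^{1/(2D)}\le(tp)^{1/N}.
\]

Finally, let $u$ minimize $\|\cdot\|_p^p$ on $S\cap B_R$. Steps 1 and 2 compare $u$ only with points of $S\cap B_R$, so they remain valid, with $\rho=0$. Then \eqref{key} gives $\eta^p\le\eta^{1/(2D)}$, which forces $\eta=0$.
\end{proof}

The radius can be chosen without knowing $c$ or $\tau$.

\begin{corol}
Let $S\ne\emptyset$. For all sufficiently small $p$ and all $0<t\le2^{-1/p}$, every minimizer $u$ of $f$ on $B_{\lceil1/p\rceil}$ satisfies \eqref{concl} for some sparse solution $v$.
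\end{corol}

\begin{proof}
For $R=\lceil1/p\rceil$ and small $p$ we have $R\ge2^{\tau N}$ and $N\log R\le1/p$.
\end{proof}

We turn to the unconstrained model \eqref{model}.

\begin{theorem}\label{bounded}
Let $S$ be nonempty and bounded, and let
\[
0<p\le\frac1{\tau N^2},\qquad0<t\le(n+2)^{-N/p}.
\]
Then every minimal $l_p$ solution is sparse. Every minimizer $u$ of \eqref{model} is nonnegative and satisfies \eqref{concl} for some sparse solution $v$.
\end{theorem}

\begin{proof}
Put $R=2^{\tau N}$ and $R_1=\lceil(n+1)^{1/p}\rceil$. Then $R\le R_1\le(n+2)^{1/p}$, so $t\le R_1^{-N}\le R^{-N}$. Thus Theorem \ref{main} applies to $R$. Since $S\subseteq B_R$, the first statement follows.

For the second it suffices to show that $u\in B_R$. Inequality \eqref{level} holds for $u$. It gives $u\in B_{R_1}$ and $\|\Phi(u)\|\le t^{1/3}\le R_1^{-D}$. By Lemma \ref{eb}(b) with radius $R_1$ and $J=[n]$, the point $u$ is within distance $1$ of $S$. By Lemma \ref{eb}(a), $\|u\|_\infty\le2^{\tau D}+1\le R$.
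\end{proof}

When $S$ is unbounded, a solution can have one huge entry and many tiny ones, and its $l_p$ norm can be smaller than that of every sparse solution. The next theorem determines the orders and sparsities for which this can defeat the model for all $p$. In particular, the theorem of Chen and Xiang \cite{CX} does not extend to any order $m\ge3$.

\begin{theorem}\label{class}
\leavevmode
\begin{itemize}
\item[(a)] Let $S\ne\emptyset$. Suppose that $m=2$, or $s\le1$, or $(m,s)=(3,2)$. Then for all sufficiently small $p$ the model \eqref{model} is exact and every minimal $l_p$ solution is sparse. The same holds for any $m$ and $s$ if the minimal elements of $S$ form a bounded set.
\item[(b)] For every other pair $(m,s)$ and every $n\ge2s+1$, there is a problem of order $m$, dimension $n$ and sparsity $s$ for which \eqref{model} is exact at no $p\in(0,1)$. More precisely, for each $p$, all minimal $l_p$ solutions, and all minimizers of \eqref{model} for small $t$, have at least $n-s$ nonzero entries.
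\end{itemize}
\end{theorem}

\begin{proof}
(a) The minimal $l_p$ solutions form a nonempty compact set. Let $\mu(p)$ be the maximum of $\|\cdot\|_\infty$ on it. It suffices to prove
\begin{equation}\label{mu}
\limsup_{p\to0}\mu(p)^p\le1 .
\end{equation}
Indeed, put $R=\lfloor2^{1/(Np)}\rfloor$. Then $p\le1/(N\log R)$ and $R^p\to2^{1/N}>1$. So for small $p$ we have $R\ge2^{\tau N}$ and $R>\mu(p)$. By Theorem \ref{dd}, all minimizers of \eqref{model} then lie in $B_R$ for small $t$, and Theorem \ref{main} gives both assertions.

A minimal $l_p$ solution is a minimal element of $S$. Hence \eqref{mu} holds if the minimal elements form a bounded set. This covers $m=2$. In that case $S$ is a finite union of polyhedra in the nonnegative orthant. Each of them is the sum of a polytope and a cone of nonnegative vectors, so a minimal element lies in one of the polytopes.

For a fixed sparse solution $\bar u$ we have $\mu(p)^p\le\|\bar u\|_p^p\to s$. This proves \eqref{mu} for $s\le1$.

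Let $(m,s)=(3,2)$, and denote by $\alpha\ge\beta$ the two largest entries of a solution. We claim that there is $\kappa>0$ with $\alpha\beta\ge\kappa$ whenever $\alpha$ is large enough. Otherwise there is a sequence of solutions $v$ with $\alpha\to\infty$ and $\alpha\beta\to0$, and we may assume that $v_1=\alpha$. Along this sequence
\[
F_i(v)=a_{i11}\alpha^2+q_i+o(1).
\]
From $F_1(v)=0$ we get $a_{111}=q_1=0$. From $F_i(v)\ge0$ we get either $a_{i11}>0$, or $a_{i11}=0$ and $q_i\ge0$. So $(\alpha,0,\dots,0)\in S$ for large $\alpha$, which contradicts $s=2$.

If \eqref{mu} failed, then $\mu(p)^p\to\theta\in(1,2]$ along a sequence $p\to0$, and so $\mu(p)\to\infty$. The claim would give $\mu(p)^p+\kappa^p\mu(p)^{-p}\le\|\bar u\|_p^p$. In the limit $\theta+1/\theta\le2$, which is false.

(b) Put $d=m-1$ and $k=n-s>s$. Either $d\ge3$ and $s\ge2$, or $d=2$ and $s\ge3$. Write $u=(x,z)\in\R^k\times\R^s$, index the components of $F$ by the matching variables, and define
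\begin{equation}\label{family}
\begin{aligned}
F_{x_1}&=0, & F_{x_2}&=s\,x_1^{d-1}x_2+\sum_{i=1}^sz_i^d-s,\\
F_{x_j}&=x_1^{d-1}x_j-x_{j-1}^d\quad(3\le j\le k),\qquad & F_{z_i}&=1-z_i^d\quad(i\in[s]).
\end{aligned}
\end{equation}
Every solution has $z\in\{0,1\}^s$, and $(0,e)$ is a solution. If a solution has $z\ne e$, then $F_{x_2}\ge0$ forces $x_1,x_2>0$, and then $F_{x_j}\ge0$ forces $x_j>0$ for all $j$. So the sparsity is $s$. Moreover a solution with $\|u\|_p^p<s$ has $z\ne e$, and hence at least $k$ nonzero entries.

For $T>0$ let $u^{(T)}$ be given by $z=0$, $x_1=T$ and $x_j=T^{1-d^{j-1}}$ for $j\ge2$. All $F_{x_j}$ vanish there, so $u^{(T)}\in S$. With $\theta=T^p$,
\begin{equation}\label{value}
\|u^{(T)}\|_p^p=\theta+\sum_{j=1}^{k-1}\theta^{1-d^j}.
\end{equation}
If $d\ge3$, choose $T$ so that $\theta=3/2$. Then \eqref{value} is at most
\[
\tfrac32+\bigl(\tfrac23\bigr)^2+\bigl(\tfrac23\bigr)^8+3\bigl(\tfrac23\bigr)^{26}<1.99<s.
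\]
If $d=2$, choose $\theta=2$. Then \eqref{value} is less than $3\le s$. So every minimal $l_p$ solution has at least $k$ nonzero entries. Vectors with at least $k$ nonzero entries form an open set, so Theorem \ref{dd} gives the same for the minimizers of \eqref{model} when $t$ is small.
\end{proof}

The following examples show that, for $m\ge3$, the exponential size of $N$ is necessary in the bound on $p\log R$, in the bound on $p$ and in the rate of convergence. In all of them $d=m-1$.

\begin{examp}[the size of the box]
Take \eqref{family} with $s\ge4$ and $n=2s+1$, and let $\theta=2^{2/(d^{s-1}-1)}$. Then $1<\theta<3/2$. The sum in \eqref{value} has $s$ terms. The last two are at most $1/4$ and the others are at most $1$. Thus $\|u^{(T)}\|_p^p<s$, and $u^{(T)}\in B_R$ as soon as $R^p\ge\theta$. Consequently, if
\[
p\log R\ge\frac2{(m-1)^{(n-3)/2}-1},
\]
then for small $t$ every minimizer of $f$ on $B_R$ has more than $s$ nonzero entries.
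\end{examp}

\begin{examp}[the exponent $p$]\label{exp}
Let $n\ge5$, $k=n-3$ and $u=(x_1,\dots,x_k,z,w_1,w_2)$. Consider the integer data of size $\tau$ given by
\begin{gather*}
F_{x_1}=x_1^d-1,\qquad F_{x_2}=2^\tau x_2^d-1,\qquad F_{x_j}=x_1^{d-1}x_j-x_{j-1}^d\quad(3\le j\le k),\\
F_z=1-z^d,\qquad F_{w_i}=x_1^{d-1}w_i+z^d-x_k^d\quad(i=1,2).
\end{gather*}
In a solution $x_1=1$, $x_j=2^{-\tau d^{j-3}}$ for $j\ge2$, and $z\in\{0,1\}$. Put $\gamma=x_k^d=2^{-\tau d^{n-5}}$. There are exactly two solutions, $(x,1,0,0)$ and $(x,0,\gamma,\gamma)$, and only the first is sparse. The second is the unique minimal $l_p$ solution when $2\gamma^p<1$. By Theorem \ref{dd}, the model is therefore not exact for
\[
p>\frac1{\tau(m-1)^{n-5}}.
\]
\end{examp}

\begin{examp}[the rate]
Let $n\ge2$, $F_1=u_1^d-1$, $F_n=-(u_1-u_n)^d$ and
\[
F_j=u_1^{d-1}(u_1-u_{j+1})-2(u_1-u_j)^d\qquad(1<j<n).
\]
A solution has $u_1=1$, and $u_j=0$ would give $F_j<0$. So $F(u)=0$, and backward substitution gives $S=\{e\}$.

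For small $\xi>0$ let $\xi_1=0$, $\xi_2=\xi$ and $\xi_{j+1}=2\xi_j^d$ for $j\ge2$. At the point with entries $1-\xi_j$, only $F_n$ is nonzero. By \eqref{tseng} and $(1-\xi)^p\le1-p\xi$, the value of $f$ there is at most $C\xi^{2d^{n-1}}+t(n-p\xi)$, where $C=C(m,n)>0$. For small $t$ choose $\xi$ with $C\xi^{2d^{n-1}-1}=tp/2$. Every minimizer $u$ then has $\|u\|_p^p\le n-p\xi/2$, so $|u_i|\le\exp(-\xi/(2n))$ for some $i$. Hence
\[
\|u-e\|\ge\frac{\xi}{4n}=\frac1{4n}\Bigl(\frac{tp}{2C}\Bigr)^{1/(2(m-1)^{n-1}-1)}.
\]
\end{examp}

\begin{remk}
Let $m\ge3$ and $n\geq 6$. Consider all problems with integer data of size $\tau$ and a nonempty bounded solution set. By Theorem \ref{bounded} and Example \ref{exp}, the largest $p_0$ such that \eqref{model} is exact for all these problems at every $p<p_0$ satisfies $1/p_0=\tau\,m^{\Theta(n)}$.
\end{remk}

For $Z$-tensors neither a small $p$ nor a slow rate is forced, because the least element is always regular on its support. Li, Guan and Xu \cite{LGX} proved a regularity statement of this kind for $M$-tensor equations with nonnegative right-hand side, and they also use the substitution $z=u^{[m-1]}$. The next lemma allows any $Z$-tensor and any $q$.

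\begin{lemma}\label{jac}
Let $\A$ be a $Z$-tensor, let $y\ne0$ be the least element of FEA$(q,\A)$, and let $I=\supp y$. Then the matrix $M=(\partial F_i(y)/\partial u_j)_{i,j\in I}$ is invertible and $M^{-1}\ge0$.
\end{lemma}

\begin{proof}
If $u_j=0$, only off-diagonal entries of $\A$ contribute to $F_j(u)$. Hence
\begin{equation}\label{anti}
0\le u\le y,\ j\notin I\quad\Longrightarrow\quad F_j(u)\ge F_j(y)\ge0 .
\end{equation}
The off-diagonal entries of $M$ are nonpositive, so $M=\alpha\,\mathrm{Id}-P$ with $\alpha>0$ and $P\ge0$. If the spectral radius of $P$ is less than $\alpha$, the Neumann series proves the lemma. Otherwise the Perron--Frobenius theorem gives $x\ge0$, $x\ne0$, with $Mx\le0$. We show that this is impossible.

For positive $z\in\R^I$ let $G(z)=F_I(z^{[1/d]},0)$, where $d=m-1$. Each $G_i$ is an affine function plus a combination, with nonpositive coefficients, of the concave geometric means $(z_{i_2}\cdots z_{i_m})^{1/d}$. So $G_i$ is convex. At $\bar z=y_I^{[d]}$ we have $G(\bar z)=0$. The vector $\zeta$ with entries $d\,y_i^{d-1}x_i$ satisfies $G'(\bar z)\zeta=Mx$. For small $\theta>0$, convexity gives
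\[
G(\bar z-\theta\zeta)\ge-\theta Mx\ge0 .
\]
Together with \eqref{anti}, this shows that $u=((\bar z-\theta\zeta)^{[1/d]},0)$ is feasible. But $u\le y$ and $u\ne y$, a contradiction.
\end{proof}

\begin{theorem}\label{ztheorem}
Let $\A$, $y$, $I$ and $M$ be as in Lemma \ref{jac}, and let $p\in(0,1)$ be arbitrary. For all sufficiently small $t>0$ the model \eqref{model} has a unique minimizer $u(t)$. It satisfies $0\le u(t)\le y$, $\supp u(t)=I$ and
\[
u(t)_I=y_I-tp\,(M^TM)^{-1}y_I^{[p-1]}+O(t^2).
\]
In particular the model is exact at every $p\in(0,1)$, and $\|u(t)-y\|$ has exact order $t$.
\end{theorem}

\begin{proof}
The constants in this proof may depend on $\A$, $q$ and $p$. Let $u$ be any minimizer, and put $\rho=\|\Phi(u)\|$ and $\eta=\max_{j\notin I}|u_j|$. By Theorem \ref{dd}, $u\to y$ as $t\to0$, uniformly over the minimizers. So for small $t$ and $i\in I$ we have $u_i>F_i(u)$, and \eqref{tseng} gives $|F_i(u)|\le2\rho$. Hence $\|F_I(u_I,0)\|=O(\rho+\eta)$. By Lemma \ref{jac} and the inverse function theorem, $\|u_I-y_I\|=O(\rho+\eta)$. Now $f(u)\le f(y)$ gives
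\[
\tfrac12\rho^2+t\eta^p\le t\sum_{i\in I}(y_i^p-u_i^p)\le Ct(\rho+\eta).
\]
Since $\eta\to0$ and $p<1$, we have $C\eta\le\eta^p/2$ for small $t$. Therefore $\rho\le2Ct$ and $\eta\le\eta^p\le2C\rho$, so $\rho+\eta=O(t)$. As $\Phi$ is locally Lipschitz, comparison of $u$ with $(u_I,0)$ gives
\[
t\eta^p=O\bigl(\eta(\rho+\eta)\bigr)=O(t\eta).
\]
Since $\eta\to0$, this forces $\eta=0$ for small $t$.

For $w\in\R^I$ near $y_I$ let
\[
g_t(w)=\tfrac12\sum_{i\in I}\phi\bigl(w_i,F_i(w,0)\bigr)^2+t\sum_{i\in I}w_i^p .
\]
This function is smooth in $(t,w)$. Since $\phi(a,0)=0$ and $\nabla\phi(a,0)=(0,-1)$ for $a>0$, we have $\nabla g_0(y_I)=0$ and $\nabla^2g_0(y_I)=M^TM$, which is positive definite. So for small $t$ the function $g_t$ is strictly convex on a fixed ball $U$ about $y_I$. By the implicit function theorem, its unique minimizer on $U$ is
\[
w(t)=y_I-tp\,(M^TM)^{-1}y_I^{[p-1]}+O(t^2).
\]
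The matrix $(M^TM)^{-1}=M^{-1}(M^{-1})^T$ is nonnegative and has no zero row. Thus $0<w(t)<y_I$ for small $t>0$.

We have $f(w,0)\ge g_t(w)$ on $U$, and by \eqref{anti} equality holds at $w(t)$. So $(w(t),0)$ is the unique minimizer of $f$ on $U\times\{0\}$. By the first part of the proof, this set contains all minimizers of \eqref{model} for small $t$.
\end{proof}

\begin{remk}
In the remaining case $y=0$, the zero vector is the unique minimizer of \eqref{model} for all $p$ and $t$.
\end{remk}

\section{Conclusion}

On a suitable box, the $l_p$ regularized model recovers the support of a sparse solution of every solvable tensor complementarity problem, and it does so at positive values of the regularization parameter. The box is unnecessary when the solution set is bounded, and we have found all pairs of order and sparsity for which it is never needed. For $m\ge3$, the bounds on $p$, on $p\log R$ and on the rate exponent are optimal up to the constant in the exponent of $m^{O(n)}$. For $Z$-tensors the model is exact at every $p\in(0,1)$, with a unique minimizer and a linear rate. We have not determined the best constant in that exponent or the best bound on $t$. All results concern global minimizers, and the cost of computing them is not addressed here.

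\end{document}
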